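# PROJECTION METHOD WITH MATRIX LEVEL CONTROL AND THE DIMENSION THRESHOLD IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function with subgradients bounded by $L$ is to be minimized to accuracy $\varepsilon$ over a compact convex subset of $\mathbb R^n$, given a feasible point within distance $R$ of a solution. Put $\rho=RL/\varepsilon$. It is known that $\lceil\rho^2\rceil$ objective evaluations suffice, and that this number is optimal for deterministic methods when $\rho^2\le n$. We give a projection method in which a positive semidefinite matrix corrects the level of each linearization. Without knowing $L$, it stops after at most $\lceil\min\{\rho^2,(4\rho^2+n)/5\}\rceil$ evaluations. Consequently, the classical error bound $LR/\sqrt N$ for the best of $N$ evaluated points is optimal among deterministic methods if and only if $N\le n$. A second variant, which requires exact integration, needs at most $\lceil1.091\,n\,(2.5+\ln(\rho^2/n))\rceil$ evaluations when $\rho^2\ge n$. Only evaluations are counted, and all auxiliary problems are assumed to be solved exactly.

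**Keywords:** level method, nonsmooth convex minimization, oracle complexity, semidefinite lifting.

**Mathematics Subject Classification:** 65K05, 90C25, 90C60.

## 1. Introduction

This paper concerns the number of objective evaluations needed to solve

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in D\end{array}\tag{1}$$

to a given accuracy. The function $f:\mathbb R^n\to\mathbb R$ is convex and the set $D\ne\emptyset$ is compact and convex. We write $f^*$ for the optimal value and $M$ for the set of solutions. A point $x\in D$ is $\varepsilon$-optimal if $f(x)\le f^*+\varepsilon$.

An evaluation at $x\in D$ returns $f(x)$ and one subgradient $g_f(x)$, with $\|g_f(x)\|\le L$. We are given $x_0\in D$ and $R>0$ such that the distance from $x_0$ to $M$ is at most $R$. The constant $L>0$ need not be known.

Our notation is as follows:

- $\rho=RL/\varepsilon$;
- $\mathbb S^n_+$ is the cone of positive semidefinite symmetric $n\times n$ matrices, and $\preceq$ is the order it defines;
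- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices;
- $t_+=\max\{t,0\}$, and $X_+$ is the projection of a symmetric matrix $X$ onto $\mathbb S^n_+$, obtained by replacing its negative eigenvalues by zero;
- $d(x,K)$ is the distance from $x$ to a closed convex set $K$, and $P_K(x)$ is the nearest point of $K$;
- $g_i=g_f(x_i)$, $f_i(x)=f(x_i)+\langle g_i,x-x_i\rangle$ and $\check f_k=\max_{1\le i\le k}f_i$.

Level methods project onto a set described by inequalities $f_i(x)\le\alpha_k$, where the level $\alpha_k$ is common to all linearizations. We add a matrix variable which lowers the level of each linearization separately. Let

$$C_k=\Big\{(x,Q)\in D\times\mathbb S^n_+:\ f_i(x)\le\alpha_k-\frac{\langle g_i,Qg_i\rangle}{4\|g_i\|},\quad i=1,\dots,k\Big\}.\tag{2}$$

The next iterate comes from a metric projection in the space of pairs:

$$(x_{k+1},Q_{k+1})=\operatorname*{argmin}_{C_k}\Psi_{\delta_k},\qquad \Psi_\delta(x,Q)=\|x-x_0\|^2+\tfrac14\|Q-\delta I\|^2,\tag{3}$$

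where $\alpha_k=\min_{1\le i\le k}f(x_i)-\varepsilon$ and $\delta_k=\varepsilon/\max_{1\le i\le k}\|g_i\|$.

Our main result, Theorem 9, is that this method certifies an $\varepsilon$-optimal point within

$$\Big\lceil\rho^2-\tfrac15(\rho^2-n)_+\Big\rceil$$

evaluations. In terms of the error, it gives $2LR/\sqrt{5N-n}$ after $N\ge n$ evaluations. This is below $LR/\sqrt N$ for every $N>n$, that is, in every case not excluded by the known lower bound.

**Remark 1.** The result is related to ear&#8203;lier work as follows.

a) Dylewski [4, Corollary 24], extending the analysis of Kiwiel [8], bounds the number of evaluations of a projection method with level control by
$$\Big\lceil\frac{\rho^2}{\underline\lambda(2-\overline\lambda)\,\underline\nu^2(1-\overline\nu^2)}\Big\rceil+1 .$$
Here $[\underline\lambda,\overline\lambda]\subset(0,2)$ and $[\underline\nu,\overline\nu]\subset(0,1)$ are the ranges of the relaxation and level parameters. This is the theorem we improve. Its bound exceeds $4\rho^2$ for every choice of the parameters.

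b) The best dimension-free error is $LR/\sqrt N$, where $N$ counts the iterates including the output point. It is attained by the subgradient method and by the cutting-plane method of Drori and Teboulle [3], who also prove that it is optimal for $n\ge N$. Grimmer and Wang [5] and Zoll and Grimmer [19] study the methods attaining it. We know of no earlier result showing that the condition $n\ge N$ is necessary.

c) The usual error estimate for the center of gravity method is $2LR(1-1/e)^{N/n}$; see [2]. For large $n$, it improves on $LR/\sqrt N$ only when $N$ is at least of order $n\ln n$.

d) Obozov and Gasnikov [15] obtain $O(1+n\ln(1+\rho^2/n))$ evaluations with $O(n^2)$ work per iteration. This order is optimal [1, 15]. Their absolute constants are very large, so their bound does not locate the point at which $\rho^2$ stops being optimal. Our contribution concerns that point and the constants, not the order.

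e) Projection onto sublevel sets of $\check f_k$ is due to Lemaréchal, Nemirovskii and Nesterov [10]; for methods that project a fixed point, see [9]. Keeping a matrix which measures the room left in each direction is an idea of the inscribed ellipsoid method [17] and of the volumetric method [18]. These use determinants, whereas (3) uses a squared norm.

f) Our second variant averages projections against the density in Hadwiger's formula for the Wills functional [7]. Its analysis adapts the standard log-concavity proof of Grünbaum's inequality [6]. Volumes of enlarged localization sets serve as potentials in [11], and other averaged centers are used in the level methods of [12, 13].

Section 2 states the method, Section 3 measures the progress made by one iteration, and Section 4 gives the efficiency estimates and a lower bound.

## 2. Projection method with matrix level control

For a nonempty compact convex set $K\subset\mathbb R^n$ and $\sigma>0$, put

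$$w_{K,\sigma}(z)=e^{-\pi d(z,K)^2/\sigma^2},\qquad W(K,\sigma)=\int_{\mathbb R^n}w_{K,\sigma}(z)\,dz,$$

$$c(K,\sigma)=\frac1{W(K,\sigma)}\int_{\mathbb R^n}P_K(z)\,w_{K,\sigma}(z)\,dz .$$

The point $c(K,\sigma)$ is an average of points of $K$, so it belongs to $K$. It is used only in variant B below. Variant A is the method (2)–(3).

**Iterative Scheme 2.**

**Step 0.** (*Initialization*)

0.1 Fix $\varepsilon>0$ and one of the variants A and B.

0.2 Put $K_0=\{x\in D:\|x-x_0\|\le R\}$, $\sigma_0=\dfrac{4R}{3\sqrt n}$ and $k=1$.

0.3 Put $x_1=x_0$ in variant A, and $x_1=c(K_0,\sigma_0)$ in variant B.

**Step 1.** (*Evaluation*) Obtain $f(x_k)$ and $g_k$.

**Step 2.** (*Bounds*)

2.1 Put $\overline\alpha_k=\min_{1\le i\le k}f(x_i)$, and let $\overline x_k$ be an iterate with this value.

2.2 Put $\underline\alpha_k=\min_{x\in K_0}\check f_k(x)$.

**Step 3.** (*Stopping test*) If $\overline\alpha_k-\underline\alpha_k\le\varepsilon$, return $\overline x_k$.

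**Step 4.** (*Level and scale*) Put $\alpha_k=\overline\alpha_k-\varepsilon$ and $\delta_k=\varepsilon/\max_{1\le i\le k}\|g_i\|$.

**Step 5.** (*Projection*)

5.A In variant A, find $(x_{k+1},Q_{k+1})$ from (3).

5.B In variant B, put
$$K_k=\{x\in K_0:\check f_k(x)\le\alpha_k\},\qquad \sigma_k=\min\{\sigma_0,\tfrac43\delta_k\},\qquad x_{k+1}=c(K_k,\sigma_k).$$

**Step 6.** Replace $k$ by $k+1$ and repeat from Step 1.

We call iteration $k$ *complete* if it is reached and the scheme does not stop in it.

**Remark 3.**

a) The set $K_0$ contains a solution and $\check f_k\le f$. Hence $\underline\alpha_k\le f^*$, and the returned point is $\varepsilon$-optimal.

b) The level has the form $(1-\nu_k)\overline\alpha_k+\nu_k\underline\alpha_k$ used in [4], with $\nu_k=\varepsilon/(\overline\alpha_k-\underline\alpha_k)\in(0,1)$. The sequences $(\alpha_k)$, $(\delta_k)$ and $(\sigma_k)$ are nonincreasing. In particular, $C_{k+1}\subset C_k$ and $K_{k+1}\subset K_k$.

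c) If $g_k=0$, then $\underline\alpha_k\ge f(x_k)$ and the scheme stops. In a complete iteration $k$ we may therefore define unit vectors $u_i=-g_i/\|g_i\|$ for $i\le k$. The constraints in (2) become
$$\langle u_i,x-x_i\rangle\ge\frac{f(x_i)-\alpha_k}{\|g_i\|}+\tfrac14\langle u_i,Qu_i\rangle,\qquad\text{where}\quad\frac{f(x_i)-\alpha_k}{\|g_i\|}\ge\delta_k .\tag{4}$$

The first lemma shows that the sets in Step 5 are nonempty.

**Lemma 4.** *If iteration $k$ is complete, there is $z\in D$ with $\|z-x_0\|<R$ and $\check f_k(z)<\alpha_k$.*

**Proof.** A minimizer of $\check f_k$ over $K_0$ has the value $\underline\alpha_k<\alpha_k$. Move it slightly towards $x_0$ and use the continuity of $\check f_k$. ∎

By (4) and Lemma 4, each $C_k$ has the form

$$C=\big\{(x,Q)\in D\times\mathbb S^n_+:\ \ell_i(x,Q)\ge0,\ i=1,\dots,k\big\},\qquad \ell_i(x,Q)=\langle u_i,x\rangle-\tfrac14\langle u_i,Qu_i\rangle-b_i,\tag{5}$$

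where $\|u_i\|=1$ and some $z\in D$ satisfies $\ell_i(z,0)>0$ for all $i$. These two conditions are understood whenever we refer to (5). The case $k=0$ is allowed.

**Lemma 5.** *Let $(x,Q)$ minimize $\Psi_\delta$ over a set $C$ of the form (5). There are $\lambda_i\ge0$ with $\lambda_i\ell_i(x,Q)=0$ such that, for*
$$A=\sum_i\lambda_iu_iu_i^\top,\qquad S=(A-\delta I)_+,$$
*we have*
$$x=P_D\Big(x_0+\sum_i\lambda_iu_i\Big),\qquad Q=(\delta I-A)_+.\tag{6}$$
*Moreover, every $(x',Q')\in C$ satisfies*
$$\Psi_\delta(x',Q')-\Psi_\delta(x,Q)\ge\|x'-x\|^2+\tfrac14\|Q'-Q\|^2+\tfrac12\langle S,Q'\rangle+2\sum_i\lambda_i\ell_i(x',Q').\tag{7}$$

**Proof.** Slater's condition holds at $(z,0)$. So there are multipliers $\lambda_i\ge0$ with $\lambda_i\ell_i(x,Q)=0$ such that $(x,Q)$ minimizes $\Psi_\delta-2\sum_i\lambda_i\ell_i$ over $D\times\mathbb S^n_+$. Up to an additive constant, the value of this function at $(x',Q')$ is
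$$\Big\|x'-x_0-\sum_i\lambda_iu_i\Big\|^2+\tfrac14\|Q'-(\delta I-A)\|^2 .$$
This gives (6).

By the projection inequality, the first term exceeds its value at $x$ by at least $\|x'-x\|^2$. Since $Q-(\delta I-A)=S$ and $QS=0$, the second term exceeds its value at $Q$ by $\frac14\|Q'-Q\|^2+\frac12\langle S,Q'\rangle$. Together with $\lambda_i\ell_i(x,Q)=0$, this proves (7). ∎

Thus Step 5.A reduces to a smooth concave dual problem in $k$ nonnegative variables. Each dual gradient requires one projection onto $D$ and one spectral decomposition.

## 3. Convergence analysis

In an ordinary projection method, a cut of depth one increases the squared distance from $x_0$ to the remaining set by at least one. We show that the increase in the space of pairs is at least $5/4$.

If $Q$ still acts as the identity on the normal of the cut, the matrix term supplies the additional $1/4$. Otherwise that normal is correlated with earlier normals that have positive multipliers, and the earlier constraints make up the difference. The parameter $t$ below is needed only because $L$ is unknown.

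**Lemma 6.** *Let $(x,Q)$ minimize $\Psi_1$ over a set $C$ of the form (5). Let $(x',Q')\in C$ with $Q'\preceq I$, and suppose that*
$$\langle u,x'-x\rangle\ge t+\tfrac14\langle u,Q'u\rangle\tag{8}$$
*for a unit vector $u$ and a number $t\le1$. Then*
$$\Psi_1(x',Q')-\Psi_1(x,Q)\ge\tfrac54-3(1-t).$$

**Proof.** Denote the left-hand side by $\Gamma$. Take $\lambda_i$, $A$ and $S$ from Lemma 5 with $\delta=1$, and put
$$T=I-Q,\qquad H=(I+S)^{-1}.$$
The matrices $Q,S,T,H$ are functions of $A$. On an eigenvector of $A$ with eigenvalue $a\ge0$, they act as $(1-a)_+$, $(a-1)_+$, $\min\{a,1\}$ and $1/\max\{a,1\}$, respectively. Hence
$$AH=T,\qquad HAH\preceq T,\qquad QAQ\preceq TQ,\qquad 0\preceq H\preceq I.\tag{9}$$
Let
$$\mu=\langle u,Tu\rangle\in[0,1],\qquad \omega=\langle u,TQu\rangle\ge0 .$$
Then $\|Tu\|^2=\mu-\omega$. Define $h$, $E$ and $\zeta\ge0$ by
$$x'-x=u+h,\qquad Q'-Q=E-uu^\top,\qquad \zeta^2=\|E\|^2+\langle S,Q'\rangle .$$

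*The quadratic terms of (7).* Write $q=\langle u,Q'u\rangle\ge0$. By (8),
$$\langle u,h\rangle\ge t-1+q/4.\tag{10}$$
Also $\langle u,Eu\rangle=q+\mu$. Therefore
$$\|x'-x\|^2\ge1-2(1-t)+\tfrac q2+\|h\|^2,\qquad \|Q'-Q\|^2=1-2(q+\mu)+\|E\|^2 .$$
Since $\langle S,Q'\rangle\ge0$, inequality (7) gives
$$\Gamma\ge\tfrac54-2(1-t)-\tfrac\mu2+\|h\|^2+\tfrac14\zeta^2+2\sum_i\lambda_i\ell_i(x',Q').\tag{11}$$

*The earlier constraints.* Put $y_i=\langle u_i,Hu\rangle$. By (9),
$$|y_i|\le1,\qquad\sum_i\lambda_iy_iu_i=Tu,\qquad\sum_i\lambda_iy_i^2\le\mu.\tag{12}$$
We have $\ell_i(x',Q')\ge0$ and $\lambda_i\ell_i(x,Q)=0$. Consequently,
$$2\sum_i\lambda_i\ell_i(x',Q')\ge\sum_i\lambda_iy_i\big(\ell_i(x',Q')-\ell_i(x,Q)\big)=\mu+\langle Tu,h\rangle-\tfrac14\Theta,\tag{13}$$
where
$$\Theta=\sum_i\lambda_iy_i\langle u_i,(Q'-Q)u_i\rangle .$$
By (10), $\mu\langle u,h\rangle\ge-(1-t)$. Since $\|Tu-\mu u\|^2=\mu-\omega-\mu^2$, we obtain
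$$\begin{aligned}\|h\|^2+\langle Tu,h\rangle&=\mu\langle u,h\rangle+\|h\|^2+\langle Tu-\mu u,h\rangle\\&\ge-(1-t)-\tfrac14(\mu-\omega-\mu^2).\end{aligned}\tag{14}$$

*The estimate of $\Theta$.* As $QS=0$,
$$Q'-Q=(Q'-Q)(I+S)H=Z-u(Hu)^\top,\qquad\text{where } Z=(E+Q'S)H .$$
Using also $u=Tu+Qu$, we get
$$\Theta=\sum_i\lambda_iy_i\langle u_i,Zu_i\rangle-\sum_i\lambda_iy_i^2\langle u_i,Tu\rangle-\sum_i\lambda_iy_i^2\langle u_i,Qu\rangle.\tag{15}$$

Let $v$ be a unit eigenvector of $A$ with eigenvalue $a$, and let $s=(a-1)_+$. Then $Zv=(Ev+sQ'v)/(1+s)$ and $a\le1+s$. The convexity of the squared norm and the inequalities $0\preceq Q'\preceq I$ give
$$a\|Zv\|^2\le\|Ev\|^2+s\|Q'v\|^2\le\|Ev\|^2+s\langle v,Q'v\rangle .$$
Summing over an orthonormal eigenbasis of $A$, we find
$$\sum_i\lambda_i\|Zu_i\|^2=\operatorname{tr}(ZAZ^\top)\le\zeta^2 .$$

We now bound the absolute values of the three sums in (15), using (12). By the Cauchy–Schwarz inequality, the first is at most $\sqrt\mu\,\zeta$. The second is at most $\mu\|Tu\|\le\mu\sqrt\mu$. By (9), the third is at most
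$$\sum_i\lambda_i|y_i|\,|\langle u_i,Qu\rangle|\le\sqrt\mu\,\langle u,QAQu\rangle^{1/2}\le\sqrt{\mu\omega}.$$
Thus
$$\Theta\le\sqrt\mu\,\big(\zeta+\mu+\sqrt\omega\big).\tag{16}$$

*Conclusion.* Inequalities (11), (13), (14) and (16) yield
$$4\Big(\Gamma-\tfrac54+3(1-t)\Big)\ge\mu+\big(\zeta^2-\sqrt\mu\,\zeta\big)+\big(\mu^2-\sqrt\mu\,\mu\big)+\big(\omega-\sqrt\mu\sqrt\omega\big).$$
Each of the three brackets on the right is at least $-\mu/4$, so the right-hand side is nonnegative. ∎

For a complete iteration $k$ of variant A, let $v_k=\min_{C_k}\Psi_{\delta_k}$. Let $V_k=\operatorname{span}\{g_1,\dots,g_k\}$, let $r_k=\dim V_k$, and let $\Pi_k$ be the orthogonal projector onto $V_k$.

If $z\in D$ and $\check f_k(z)\le\alpha_k$, then $(z,\delta_k(I-\Pi_k))\in C_k$, and so
$$v_k\le\|z-x_0\|^2+\tfrac14r_k\delta_k^2 .\tag{17}$$

**Lemma 7.** *In every complete iteration $k$ of variant A we have $v_k\ge\frac54k\delta_k^2$.*

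**Proof.** For $k=1$, divide all points and matrices by $\delta_1$. The pair $(x_0,I)$ minimizes $\Psi_1$ over $D\times\mathbb S^n_+$, with value zero. We have $x_1=x_0$, and $Q_2\preceq I$ by (6). By (4), Lemma 6 applies to $(x',Q')=(x_2,Q_2)$ with $u=u_1$ and $t=1$. This proves the claim for $k=1$.

Suppose that the claim holds for some $k\ge1$ and that iteration $k+1$ is complete. Rescale so that $\delta_k=1$, and put $t=\delta_{k+1}\in(0,1]$ and $x'=x_{k+2}$. Since $\check f_k(x')\le\alpha_k$ and $r_k\le k$, inequality (17) and the induction hypothesis give
$$\|x'-x_0\|^2\ge k.\tag{18}$$

By (6), the matrix $Q_{k+2}$ acts as $tI$ on $V_{k+1}^\perp$. On $V_{k+1}$ it has eigenvalues $q_1,\dots,q_r\in[0,t]$, where $r\le k+1$. Put
$$Q'=Q_{k+2}+(1-t)(I-\Pi_{k+1}).$$
Then $Q'\preceq I$ and $(x',Q')\in C_{k+1}\subset C_k$. By (4), condition (8) holds with $x=x_{k+1}$ and $u=u_{k+1}$. Lemma 6 now gives
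$$\|x'-x_0\|^2+\tfrac14\sum_{j=1}^r(q_j-1)^2\ge\tfrac54(k+1)-3(1-t).\tag{19}$$

For every real $q$,
$$(q-t)^2=t(q-1)^2+(1-t)q^2-t(1-t).$$
Hence, by (18) and (19),
$$\begin{aligned}v_{k+1}&=\|x'-x_0\|^2+\tfrac14\sum_{j=1}^r(q_j-t)^2\\&\ge t\Big(\tfrac54(k+1)-3(1-t)\Big)+(1-t)k-\tfrac14(k+1)t(1-t)\\&=\tfrac54(k+1)t^2+(1-t)\big(k+(k-2)t\big).\end{aligned}$$
The last term is nonnegative, because $k\ge1$ and $0<t\le1$. ∎

The next lemma plays the same role for variant B. We use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the remaining ones.

**Lemma 8.** *Let $K'\subset K$ be nonempty compact convex sets, let $0<\tau\le\sigma$, and let $\|u\|=1$. If $\langle u,x-c(K,\sigma)\rangle\ge\frac34\tau$ for all $x\in K'$, then*
$$W(K',\tau)\le(1-1/e)\,W(K,\sigma).$$

**Proof.** The function $w=w_{K,\sigma}$ is log-concave and continuously differentiable, with
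$$\nabla w(z)=-2\pi\sigma^{-2}\big(z-P_K(z)\big)w(z).$$
Both $w$ and $\nabla w$ have Gaussian decay, so $\int\nabla w=0$. Thus $c(K,\sigma)$ is the mean of the probability density $w/W(K,\sigma)$. After a translation, assume that this mean is zero.

The marginal density
$$p(s)=\frac1{W(K,\sigma)}\int_{u^\perp}w(y+su)\,dy$$
is positive and log-concave, and it has mean zero. Its distribution function $F$ is also log-concave.

We first show that
$$p(s)\le1/\sigma\quad\text{for all }s.\tag{20}$$
Fix $y\perp u$ and $s$, and let $a=\langle u,P_K(y+su)\rangle$. For every $s'$,
$$d(y+s'u,K)^2\le d(y+su,K)^2+(s'-a)^2 .$$
Hence $\int w(y+s'u)\,ds'\ge\sigma\,w(y+su)$. Integration over $y$ proves (20).

Put $b=\frac34\tau$. For $x\in K'$, $y\perp u$ and $s\le b$, the inequality $\langle u,x\rangle\ge b$ gives
$$\|y+su-x\|^2\ge\|y+bu-x\|^2+(b-s)^2 .$$
Since $K'\subset K$ and $\tau\le\sigma$, it follows that
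$$w_{K',\tau}(y+su)\le w(y+bu)\,e^{-\pi(b-s)^2/\tau^2}\qquad(s\le b).$$
For $s>b$ we use $w_{K',\tau}\le w$. Integration gives
$$\frac{W(K',\tau)}{W(K,\sigma)}\le1-J,\qquad\text{where } J=F(b)-\frac\tau2\,p(b).$$
It remains to prove that $J\ge1/e$.

By the concavity of $\ln F$,
$$\ln F(s)\le\ln F(b)+(s-b)\,p(b)/F(b).$$
Multiply by $p(s)$ and integrate. Since $\int p\ln F=-1$ and $p$ has mean zero, we obtain
$$b\,p(b)\le F(b)\ln\theta,\qquad\text{where }\theta=eF(b).\tag{21}$$
In particular, $\theta\ge1$.

If $\theta\ge1+e/2$, then (20) gives $J\ge F(b)-\frac12\ge1/e$. Otherwise $1\le\theta<2.36$, and (21) gives
$$eJ\ge\theta\big(1-\tfrac23\ln\theta\big).$$
The right-hand side is concave in $\theta$ and equals $1$ at $\theta=1$. It exceeds $1$ at $\theta=2.36$, because $\ln2.36<0.86$. So $J\ge1/e$ in this case too. ∎

## 4. Efficiency

Let $m$ be the number of objective evaluations made by Iterative Scheme 2. It is one more than the number of complete iterations.

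**Theorem 9.** *Every complete iteration $k$ of variant A satisfies*
$$5k-r_k<4\rho^2,\tag{22}$$
*where $r_k$ is the dimension of the span of $g_1,\dots,g_k$. Consequently, variant A returns an $\varepsilon$-optimal point, and*
$$m\le\Big\lceil\min\Big\{\Big(\frac{RL}{\varepsilon}\Big)^2,\ \frac45\Big(\frac{RL}{\varepsilon}\Big)^2+\frac n5\Big\}\Big\rceil .\tag{23}$$

**Proof.** Apply (17) to the point $z$ of Lemma 4. Together with Lemma 7, this gives
$$\tfrac54k\delta_k^2\le v_k<R^2+\tfrac14r_k\delta_k^2 .$$
Since $\delta_k\ge\varepsilon/L$, inequality (22) follows.

From $r_k\le k$ we get $k<\rho^2$, and from $r_k\le n$ we get $k<(4\rho^2+n)/5$. This proves (23). The returned point is $\varepsilon$-optimal by Remark 3 a). ∎

**Remark 10.** The gain also occurs in high dimension if the subgradients lie near a subspace, which the method need not know. Suppose that $d(g_i,V)\le\eta\|g_i\|$ for all $i$, where $V$ is a subspace of dimension $r$. Then every complete iteration $k\ge(4\rho^2+r)/5$ of variant A satisfies
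$$\overline\alpha_k-f^*\le(1+\eta^2/4)\,\varepsilon .$$

Indeed, otherwise the argument of Lemma 4, applied to $f$, gives $z\in D$ with $\|z-x_0\|<R$ and $f(z)<\alpha_k-\eta^2\varepsilon/4$. Let $\Pi$ be the orthogonal projector onto $V$. Since $\delta_k\|g_i\|\le\varepsilon$, the pair $(z,\delta_k(I-\Pi))$ belongs to $C_k$. Lemma 7 then gives $5k-r<4\rho^2$, a contradiction.

When $\rho^2$ is large compared with $n$, variant B has the better estimate.

**Theorem 11.** *Every complete iteration $k$ of variant B satisfies*
$$(1-1/e)^{-k/n}<e^{5/4}\max\{1,\rho/\sqrt n\}.\tag{24}$$
*Consequently, variant B returns an $\varepsilon$-optimal point, and*
$$m\le\Big\lceil1.091\,n\Big(2.5+\Big(\ln\frac{\rho^2}{n}\Big)_+\Big)\Big\rceil .\tag{25}$$

**Proof.** Let $1\le i\le k$. We have $x_i=c(K_{i-1},\sigma_{i-1})$. By (4) with $Q=0$, every $x\in K_i$ satisfies $\langle u_i,x-x_i\rangle\ge\delta_i\ge\frac34\sigma_i$. So Lemma 8 applies in each of the first $k$ iterations. Since $K_k$ contains a point,
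$$\sigma_k^n\le W(K_k,\sigma_k)\le(1-1/e)^kW(K_0,\sigma_0).\tag{26}$$

For every $z\in\mathbb R^n$,
$$\|z-x_0\|^2\le\big(d(z,K_0)+R\big)^2\le5\,d(z,K_0)^2+\tfrac54R^2 .$$
Therefore
$$W(K_0,\sigma_0)\le e^{\pi R^2/(4\sigma_0^2)}\big(\sqrt5\,\sigma_0\big)^n=\big(\sqrt5\,e^{9\pi/64}\sigma_0\big)^n<\big(e^{5/4}\sigma_0\big)^n .$$
Moreover, $\sigma_0/\sigma_k\le\max\{1,\rho/\sqrt n\}$. Substituting these bounds in (26) proves (24).

To obtain (25), take logarithms and use $-1/(2\ln(1-1/e))<1.091$. ∎

We now compare these estimates with what any deterministic method can achieve. Consider methods which know $D$, $x_0$, $R$, $L$ and $N$, and which evaluate at most $N$ points $x_i\in D$. Define
$$\mathcal E(N,n)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\min_if(x_i)-f^*}{LR}.$$
The supremum runs over all problems in $\mathbb R^n$ that satisfy the assumptions of Section 1. By scaling, $\mathcal E(N,n)$ does not depend on $L$ or $R$.

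The next lemma is known for $N\le n$; see [3]. Its proof is a resisting oracle of the kind introduced in [14], in which some coordinates are used twice.

**Lemma 12.** *If $1\le N\le2n$, then $\mathcal E(N,n)\ge\big(N+34(N-n)_+\big)^{-1/2}$.*

**Proof.** Put $s=(N-n)_+$ and $p=N-s$, so that $s\le p\le n$. Take $L=1$, $x_0=0$, $R^2=N+34s$ and $D=\{x:\|x\|\le R\}$. Let
$$\psi_1(t)=\max\{2-t,\ t-4\},\qquad\psi_2(t)=\max\{2-t,\ 2-t/2\}.$$
These functions are convex and $1$-Lipschitz, and they satisfy
$$\psi_1(3)=\psi_2(6)=-1,\qquad0\le\max\{\psi_1(t),\psi_2(t)\}\le2+|t|.$$
At every $t\le0$, both have the value $2+|t|$ and the subgradient $-1$.

For $x=(\xi_1,\dots,\xi_n)^\top$, the objective will be $f(x)=\max_{j\le p}\varphi_j(\xi_j)$. If $j\le s$, the initial candidates for $\varphi_j$ are the four functions $\psi_1(\pm t)$ and $\psi_2(\pm t)$. If $s<j\le p$, they are the two functions $\pm t$. For every choice of candidates, $f$ takes the value $-1$ at a point of squared norm at most $36s+(p-s)=R^2$. Hence $f^*\le-1$.

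Let $U_j$ be the pointwise maximum of the remaining candidates for $\varphi_j$. A repeated query receives its earlier answer. At a new query $x$, choose $j$ with the largest value $U_j(\xi_j)$ and proceed as follows.

- If four candidates remain, choose $\theta\in\{-1,1\}$ with $\theta\xi_j\le0$, and keep $\psi_1(\theta t)$ and $\psi_2(\theta t)$.
- If one or two candidates remain, keep one that attains $U_j(\xi_j)$.

In each case, the retained candidates have the value $U_j(\xi_j)$ and a common subgradient $\gamma\in[-1,1]$ at $\xi_j$. Return this value and $\gamma$ times the $j$th coordinate vector. The answer is correct for every objective formed from the remaining candidates.

Each query halves at most one candidate set, and $p+s=N$ halvings are needed to reduce all the sets to single functions. So before each of the first $N$ queries, some set has at least two members. For that set $U_j\ge0$ everywhere. Thus all returned values are nonnegative, and the error is at least $1$. Dividing by $LR$ proves the lemma. ∎

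**Corollary 13.** *Let $N,n\ge1$.*

a) *We have $\mathcal E(N,n)\le\big(N+\frac14(N-n)_+\big)^{-1/2}$. For $n\le N\le2n$,*
$$\tfrac14(N-n)\le\mathcal E(N,n)^{-2}-N\le34\,(N-n).\tag{27}$$

b) *The equality $\mathcal E(N,n)=1/\sqrt N$ holds if and only if $N\le n$. Along a sequence of pairs $(N,n)$, we have $\sqrt N\,\mathcal E(N,n)\to1$ if and only if $\limsup N/n\le1$.*

c) *If $N\ge n$, then*
$$\mathcal E(N,n)\le\frac{3.5}{\sqrt n}\Big(1-\frac1e\Big)^{N/n}.$$

**Proof.** a) Run variant A with $\varepsilon$ chosen so that $\rho^2=N+\frac14(N-n)_+$. Then $4\rho^2=5N-\min\{N,n\}$. By (22), iteration $N$ cannot be complete, so the error is at most $\varepsilon=LR/\rho$. This bound and Lemma 12 give (27).

b) By part a),
$$\frac1{N\,\mathcal E(N,n)^2}\ge1+\frac14\Big(1-\frac nN\Big)_+ .$$
For $N\le2n$, Lemma 12 bounds the same quantity from above by $1+34(1-n/N)_+$. Both assertions follow.

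c) Choose $\varepsilon$ so that $1/\rho$ equals the claimed bound. If $\rho\le\sqrt n$, part a) gives $\mathcal E(N,n)\le1/\sqrt n\le1/\rho$. Otherwise run variant B. If iteration $N$ were complete, (24) would give $3.5<e^{5/4}$, which is false. ∎

**Remark 14.** The table compares the numbers of evaluations, ignoring rounding and an additive one.

| $(RL/\varepsilon)^2$ | $n$ | $2n$ | $6n$ | $100n$ |
|---|---|---|---|---|
| Bound of [4], best parameters | $4n$ | $8n$ | $24n$ | $400n$ |
| Best dimension-free bound [3] | $n$ | $2n$ | $6n$ | $100n$ |
| Smaller of (23) and (25) | $n$ | $1.8n$ | $4.69n$ | $7.76n$ |

Neither variant uses $L$, but selecting the better one in advance does. For $N\ge n$, Corollary 13 c) replaces the factor $2$ in the center of gravity estimate of Remark 1 c) by $3.5/\sqrt n$, which is smaller when $n\ge4$. For fixed $n$ and sufficiently large $N$, the dimension-dependent form of Grünbaum's constant gives a better rate.

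Both variants store all linearizations, and their auxiliary problems are more expensive than those of [4]. The threshold $N=n$ and the linear order in (27) are sharp. The best constants in (27) remain open.
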